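# Sharp Berry-Esseen bounds of the weighted kernel estimator for linear process errors with independent innovations and no variance condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Chen and Li obtained a Berry-Esseen bound for the Priestley-Chao estimator with linear process errors, assuming a lower bound on its variance. We determine the best possible rates without that assumption, for an equispaced design, an interior point and i.i.d. innovations with a finite third moment. Let $h_n$ be a nonincreasing bandwidth and $N=nh_n$. For nondecreasing $\psi\ge1$, some compactly supported Hölder kernel gives the rate $O(\sqrt{\psi(N)/N})$ for every nonzero absolutely summable filter if and only if $\int_1^\infty dx/(x\psi(x))<\infty$. Uniformly over moving averages of order $q\le N$ and innovations with bounded third moment, the best rate for any weights on the same window is $N^{-1/2}+(q/N)^{3/2}$, and one fixed kernel attains it. This kernel gives asymptotic normality for every nonzero square summable filter, even for stationary LNQD innovations with positive long-run variance. For square summable filters, no choice of weights guarantees any rate.

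**MSC:** 60F05; 62G08; 42A55

**Keywords:** weighted kernel estimator; Berry-Esseen bound; linear process; LNQD sequence; uncertainty principle; $\Lambda(p)$ set

## 1 Introduction

Consider the fixed design regression model

$$Y_i=g(t_i)+\varepsilon_i\quad(1\le i\le n),\qquad \varepsilon_i=\sum_{k\in\mathbf Z}a_ke_{i-k}.\tag{1.1}$$

We call the real sequence $a=(a_k)$ the filter and the variables $e_j$ the innovations. Priestley and Chao [1] estimated $g$ by

$$g_n(t)=\sum_{i=1}^nY_i\,\frac{t_i-t_{i-1}}{h_n}K\Big(\frac{t-t_i}{h_n}\Big).\tag{1.2}$$

Central limit theorems for linear processes have a long history. Ibragimov and Linnik [2, Theorem 18.6.5] treated partial sums whose variance diverges. Peligrad and Utev [3] and Abadir *et al.* [4] gave sufficient conditions for weighted sums. Robinson [5] proved normality of kernel estimators under conditions on the spectrum at zero that cover long memory and antipersistence.

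For rates of convergence, Liang and Li [6] and Li *et al.* [7] studied regression estimators with negatively associated and $\varphi$-mixing innovations. Jirak [8] found optimal rates for weakly dependent partial sums with positive long-run variance. Ding, Chen and Li [9] reached rates close to $n^{-1/6}$ for (1.2) under the following kind of dependence.

**Definition 1.1** ([10, 11]) Random variables $X,Y$ are negative quadrant dependent (NQD) if $\mathrm P(X\le x,Y\le y)\le \mathrm P(X\le x)\mathrm P(Y\le y)$ for all $x,y$. A sequence is linearly negative quadrant dependent (LNQD) if positive linear combinations over any two disjoint finite index sets are NQD.

Independent sequences are LNQD. Normal approximation for LNQD sequences was studied by Newman [11], Wang and Zhang [12] and Ko *et al.* [13]. El Alem *et al.* [14] treated a larger class, under a lower bound on the variance.

The theorem of [9] allows a Hölder kernel and an absolutely summable filter, but its condition (A4) requires the largest weight to be $O(\operatorname{Var}g_n(t))$. Remark 2.2 of [9] presents this as harmless. In fact it excludes all differenced errors on a regular design, and for such errors the usual polynomial kernels need not give a normal limit (Remarks 2.1 and 2.2 below). Related failures of normality are known for linear statistics with degenerate variance; see Nazarov and Sodin [15], Mastrilli [16] and Spodarev [17]. Those papers find the limit for a given process and test function.

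Since the statistician chooses the kernel without knowing the filter, we ask how well one kernel can do against all filters. We know of no earlier answer. Our lower bounds use independent innovations, so they also limit any theorem for LNQD innovations.

Below, $C$ and $\kappa$ are positive constants that may change from line to line. Section 2 states the results, Section 3 contains the lemmas, and Section 4 proves the theorems.

## 2 Assumptions and main results

Write $N=nh_n$ and

$$U_n=\frac{g_n(t)-\mathrm Eg_n(t)}{\sqrt{\operatorname{Var}g_n(t)}},\qquad \Delta_n=\sup_y|\mathrm P(U_n\le y)-\Phi(y)|.$$

We use the same notation when $g_n(t)$ is replaced by a general linear estimator $\sum_iw_{ni}Y_i$. The assumptions are as follows.

(B1) $t_i=i/n$, the point $t\in(0,1)$ is fixed, $h_n\downarrow0$ and $N\to\infty$.

(B2) $K$ vanishes outside $[-1,1]$, $\int K=1$, and $K$ is Hölder continuous on $\mathbf R$ of some order $\beta\in(0,1]$.

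(B3) The $e_j$ are i.i.d., with $\mathrm Ee_0=0$, $\mathrm Ee_0^2=1$ and $\mathrm E|e_0|^3<\infty$.

(B4) The $e_j$ are strictly stationary, LNQD, centred and square integrable, and $\sigma^2:=\sum_{j\in\mathbf Z}\operatorname{Cov}(e_0,e_j)>0$.

**Remark 2.1** Under (B1)-(B3) with $a\in\ell^1$, dominated convergence gives $N\operatorname{Var}g_n(t)\to(\sum a_k)^2\int K^2$. So condition (A4) of [9] says exactly that $\sum a_k\ne0$. In that case (3.5) below gives $\Delta_n=O(N^{-1/2})$.

**Remark 2.2** Suppose that $K$ is piecewise polynomial of degree less than $d$, and let $a_k=(-1)^k\binom dk$. Then $U_n$ involves a bounded number of innovations. Lemma 3.5(2), with $\lambda=x=1$, gives innovations for which $\liminf\Delta_n>0$. This applies to the triangular, Epanechnikov and biweight kernels.

**Theorem 2.1** *Assume* (B1). *Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing, and put $I(\psi)=\int_1^\infty dx/(x\psi(x))$.*

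(1) *Let $I(\psi)=\infty$, and let the $e_j+1$ be i.i.d. Poisson with mean one. For every kernel satisfying* (B2) *there is a nonzero $a\in\ell^1$ such that*

$$\limsup_{n\to\infty}\Delta_n\sqrt{N/\psi(N)}=\infty.$$

*Such filters form a residual subset of $\ell^1_0=\{a\in\ell^1:\sum a_k=0\}$.*

(2) *Let $I(\psi)<\infty$. There is a $C^\infty$ kernel satisfying* (B2) *such that, for every nonzero $a\in\ell^1$ and all innovations satisfying* (B3),

$$\Delta_n=O\big(\sqrt{\psi(N)/N}\big).$$

**Corollary 2.1** *Under* (B1)-(B3), *no kernel gives $\Delta_n=O(\sqrt{\log N\log\log N/N})$ for all nonzero $a\in\ell^1$ and all innovations. Some kernel gives $\Delta_n=O(\sqrt{\log N/N}\,\log\log N)$ for all of them.*

The constant in Theorem 2.1(2) depends on the filter. The next bound depends on the filter only through its length.

**Theorem 2.2** *Assume* (B1).

(1) *For every integer $s\ge6$ there are a $C^{s-2}$ kernel satisfying* (B2) *and constants $C,n_0$ with the following property. For all $n\ge n_0$, all $q\ge1$, all nonzero filters supported in $\{0,\dots,q\}$ and all innovations satisfying* (B3),

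$$\Delta_n\le C\,\mathrm E|e_0|^3\big\{N^{-1/2}+(q/N)^{3/2}\big\}.$$

(2) *Let $1\le q\le N$, and take any nonzero weights supported on at most $3N$ consecutive observations. There are a nonzero filter supported in $\{0,\dots,q\}$ and innovations satisfying* (B3) *with $\mathrm E|e_0|^3\le3$ such that*

$$\Delta_n\ge\kappa\big\{N^{-1/2}+(q/N)^{3/2}\big\},$$

*where $\kappa$ is an absolute constant.*

**Corollary 2.2** *Assume* (B1)-(B3). *Let $\Delta_n^*$ be the supremum of $\Delta_n$ over nonzero filters supported in $\{0,\dots,q_n\}$ and innovations with $\mathrm E|e_0|^3\le3$. Some kernel gives $\Delta_n^*\to0$ if and only if $q_n=o(N)$. Some kernel gives $\Delta_n^*=O(N^{-1/2})$ if and only if $q_n=O(N^{2/3})$.*

For filters that are only square summable, normality survives but every rate is lost.

**Theorem 2.3** *Assume* (B1).

(1) *For the kernels constructed for Theorem* 2.2(1), *$\Delta_n\to0$ for every nonzero $a\in\ell^2$ and all innovations satisfying* (B4).

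(2) *For any sequence of nonzero weight vectors and any positive $\delta_n\to0$, there are a nonzero $a\in\ell^2$ and innovations satisfying* (B3) *such that $\limsup\Delta_n/\delta_n=\infty$.*

**Remark 2.3** Our kernels are probability densities. The constructions allow them to be uniformly as close as desired to any continuous density vanishing outside $[-1,1]$, and even if that density is even. So an arbitrarily small change of the Epanechnikov kernel removes the failure in Remark 2.2.

**Remark 2.4** The kernels in Theorems 2.1 and 2.2 are different, and the second comes from a probabilistic existence argument. We impose no rate of decay on the filter, and the filters in Theorem 2.1(1) are not claimed to satisfy the tail condition in (A5) of [9]. For dependent innovations we prove normality but no rate.

## 3 Some preliminary lemmas

Let $\hat f(\xi)=\int f(x)e^{-2\pi\mathrm i\xi x}dx$, and call the support of $\hat f$ the spectrum of $f$. Put

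$$x_l=\frac{nt-l}N,\qquad \|f\|_{p,N}=\Big(\frac1N\sum_{l\in\mathbf Z}|f(x_l)|^p\Big)^{1/p},\qquad f_a(x)=\sum_ka_kf(x-k/N).$$

For large $n$,

$$g_n(t)-\mathrm Eg_n(t)=\frac1N\sum_lc_le_l,\qquad c_l=K_a(x_l).\tag{3.1}$$

Let $\hat a(\omega)=\sum_ka_ke^{-2\pi\mathrm ik\omega}$ and $A(\xi)=\hat a(\xi/N)$, and define

$$Q_f(\xi)=\frac1N\sum_lf(x_l)e^{-2\pi\mathrm i\xi x_l}=\sum_{k\in\mathbf Z}\hat f(\xi+kN)e^{2\pi\mathrm iknt}.\tag{3.2}$$

The second equality is Poisson's formula, which we use only for compactly supported $f\in C^2$. With $Q=Q_K$, Fourier inversion and Parseval's identity give

$$c_l=\int_{-N/2}^{N/2}A(\xi)Q(\xi)e^{2\pi\mathrm i\xi x_l}d\xi,\qquad \frac{\|c\|_2^2}N=\|K_a\|_{2,N}^2=\int_{-N/2}^{N/2}|AQ|^2.\tag{3.3}$$

For large $n$ the zeros of $Q$ are isolated, so $c\ne0$ whenever $a\ne0$.

For $x\in I_l=[x_l,x_l+1/N]$ we have $|f(x_l)|\le|f(x)|+\int_{I_l}|f'|$. Hence

$$\|f\|_{p,N}\le\|f\|_p+N^{-1}\|f'\|_p.\tag{3.4}$$

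Under (B3), the classical Berry-Esseen inequality [18] gives

$$\Delta_n\le C\,\mathrm E|e_0|^3\mathcal L_n,\qquad \mathcal L_n=\frac{\|c\|_3^3}{\|c\|_2^3}=\frac1{\sqrt N}\frac{\|K_a\|_{3,N}^3}{\|K_a\|_{2,N}^3}.\tag{3.5}$$

Multiplying $K$ by a positive constant does not change $U_n$, so we ignore the normalization $\int K=1$ in the constructions.

**Lemma 3.1** (Paley and Wiener [19, Theorem XII]) *If $K\in L^2$ is nonzero and compactly supported, then $\int|\log|\hat K(\xi)||\,(1+\xi^2)^{-1}d\xi<\infty$.*

**Lemma 3.2** (Bourgain [20, proof of Theorem 1]; see also [21]) *For $v\in\mathbf R^M$ let*

$$\mathcal K(v)=\sup_{\|z\|_2\le1}\Big\|\sum_{m=0}^{M-1}v_mz_me^{2\pi\mathrm imx}\Big\|_{L^3(0,1)}.$$

*If the $v_m$ are independent Bernoulli variables with mean $M^{-1/3}$, then $\mathrm E\mathcal K(v)\le C$ with an absolute constant $C$.*

**Lemma 3.3** (Rudin and Shapiro, see [22]) *There are signs $r_0,r_1,\dots$ such that $|\sum_{k\in I}r_ke^{2\pi\mathrm ikx}|\le C\sqrt{|I|}$ for all $x$ and all intervals $I$ of nonnegative integers.*

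The usual statement is for dyadic intervals. Any interval is a disjoint union of dyadic ones, with at most two of each length.

**Lemma 3.4** (Logvinenko and Sereda, see [23]) *Suppose that $E\subset\mathbf R$ meets every interval of length $\ell$ in measure at least $\gamma>0$. If $f\in L^2$ has spectrum in $[-2,2]$, then $\int|f|^2\le C(\ell,\gamma)\int_E|f|^2$.*

The next estimates are of the classical leading-term type; compare Hall [24].

**Lemma 3.5** *Let $\sum b_l^2=1$, let the $e_l$ be i.i.d., and let $\Delta$ be the Kolmogorov distance of $U=\sum b_le_l$ from $\Phi$.*

(1) *If $e_0+1$ is Poisson with mean one, then $\Delta\ge\kappa|\sum b_l^3|-C\sum b_l^4$.*

(2) *Let $\lambda x^2\le1$ and $e_0=\sqrt{1-\lambda x^2}\,Z+x(\Pi-\Pi')$. Here $Z$ is standard normal, $\Pi,\Pi'$ are Poisson with mean $\lambda/2$, and the three are independent. Then*

$$\Delta\ge\kappa\lambda\sum_l\min\{(xb_l)^2,(xb_l)^4\}.$$

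*The constants are absolute.*

*Proof of Lemma 3.5* Let $\varphi$ be the characteristic function of $U$. We use $|\mathrm Ef(U)-\mathrm Ef(Z)|\le\Delta\int|f'|$.

(1) Put $m_p=\sum b_l^p$, so that $m_3^2\le m_4$. The exponent $\sum_l(e^{\mathrm i\tau b_l}-1-\mathrm i\tau b_l)$ of $\varphi(\tau)$ is within $\tau^4m_4/24$ of $-\tau^2/2-\mathrm i\tau^3m_3/6$. Both numbers have nonpositive real part, so

$$\operatorname{Im}\varphi(\tau)=-\tfrac16m_3\tau^3e^{-\tau^2/2}+O\big((\tau^4+\tau^6)m_4\big).$$

Integrating against $\tau\,d\Phi(\tau)$ gives $|\mathrm EUe^{-U^2/2}|\ge\kappa|m_3|-Cm_4$. Take $f(y)=ye^{-y^2/2}$.

(2) Here $\varphi(\tau)=e^{-\tau^2/2}\exp\{\lambda\sum_lH(\tau xb_l)\}$, where $H(y)=\cos y-1+y^2/2\ge\kappa\min(y^2,y^4)$. Use $e^y\ge1+y$, integrate against $d\Phi(\tau)$, and take $f(y)=e^{-y^2/2}$. ∎

**Lemma 3.6** *There is a real sequence $(u_m)_{m\ge1}$ with $1\le|u_m|\le15$ such that, for all $R\ge1$ and all complex $z\in\ell^1$,*

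$$\Big\|\sum_{m\ge1}u_mz_me^{2\pi\mathrm imx}\Big\|_{L^3(0,1)}^2\le C\sum_{m\ge1}\Big(1+\frac{m^{1/3}}R\Big)\Big(|z_m|^2+\min(R,m^{1/3})^2|z_{m+1}-z_m|^2\Big).$$

*Proof of Lemma 3.6* We first remove the gaps from Bourgain's set. Take $M=D^3$ in Lemma 3.2, and cut $\{0,\dots,M-1\}$ into blocks of length $D$. In each block choose one point uniformly among those with $v_m=1$, or uniformly in the whole block if there are none. Call the resulting set $\Lambda$.

By symmetry, the point chosen in a block is independent of the event that the block contains some $m$ with $v_m=1$. This event has probability at least $1/2$. Hence $\mathrm E(v\mid\Lambda)\ge\frac12\mathbf 1_\Lambda$. Since $\mathcal K$ is convex and increasing in each $|v_m|$, Jensen's inequality gives $\mathrm E\mathcal K(\mathbf 1_\Lambda)\le2\mathrm E\mathcal K(v)\le C$.

For $j\ge0$, cut $[2^j,2^{j+1})$ into blocks of length $D_j=2^{\lfloor j/3\rfloor}$. Note that $2^j/D_j^3\in\{1,2,4\}$. Using at most four translates of a set as above, we obtain a set $\Lambda_j$ with one point in each block such that

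$$\Big\|\sum_{\lambda\in\Lambda_j}y_\lambda e^{2\pi\mathrm i\lambda x}\Big\|_3\le C\|y\|_2\quad\text{for all }y.\tag{3.6}$$

Number all the blocks from left to right as $B_1,B_2,\dots$. Let $\lambda_b$ be the chosen point of $B_b$, and put $I_b=[\lambda_b,\lambda_b+3|B_b|)$. Since $|B_b|\le|B_{b+1}|\le2|B_b|$,

$$B_{b+1}\subset I_b\subset B_b\cup\dots\cup B_{b+3}.$$

Also $1\in I_1$. So each $m\ge1$ lies in between one and four of the $I_b$, and their indices are distinct modulo 4. Define

$$u_m=\sum_{b:\,m\in I_b}2^{(b\bmod4)}r_{m-\lambda_b}.$$

This is a nonempty signed sum of distinct members of $\{1,2,4,8\}$, so $1\le|u_m|\le15$.

The series in the lemma equals $\sum_jT_j$, where

$$T_j=\sum_{k=0}^{3D_j-1}r_ke^{2\pi\mathrm ikx}f_{jk},\qquad f_{jk}=\sum_{b:\,\lambda_b\in\Lambda_j}2^{(b\bmod4)}z_{\lambda_b+k}e^{2\pi\mathrm i\lambda_bx}.$$

Let $H$ be the largest power of two not exceeding $\min(R,D_j)$. Cut the range of $k$ into $3D_j/H\le6(1+D_j/R)$ intervals of length $H$. By summation by parts and Lemma 3.3, the contribution of one such interval $I$ has $L^3$ norm at most

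$$C\sqrt H\Big(\min_{k\in I}\|f_{jk}\|_3+\sum_{k\in I}\|f_{j,k+1}-f_{jk}\|_3\Big)\le C\Big(\sum_{k\in I}\big(\|f_{jk}\|_3^2+H^2\|f_{j,k+1}-f_{jk}\|_3^2\big)\Big)^{1/2}.$$

The Cauchy-Schwarz inequality and (3.6) now give

$$\|T_j\|_3^2\le C\Big(1+\frac{D_j}R\Big)\sum_{b:\,\lambda_b\in\Lambda_j}\ \sum_{m\in I_b}\big(|z_m|^2+H^2|z_{m+1}-z_m|^2\big).$$

In this sum $D_j\le m^{1/3}$. The frequencies of $T_j$ lie in $[2^j,2^{j+3})$. After splitting $j$ modulo 3, the Littlewood-Paley inequality [25, Chapter XV] and Minkowski's inequality give $\|\sum T_j\|_3^2\le C\sum\|T_j\|_3^2$. Each $m$ lies in at most four $I_b$, and the lemma follows. ∎

The following is a weighted Bernstein inequality.

**Lemma 3.7** *Let $s\ge2$ and $N,R\ge1$. Let $A(\xi)$ be a finite linear combination of functions $e^{2\pi\mathrm iv\xi}$ with $|v|\le1/R$. Put*

$$W(\xi)=(1+|\xi|)^{-2s}(1+|\xi|/N)^3,\qquad \varrho(\xi)=\min\{R,(1+|\xi|)^{1/2}\}.$$

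*There are numbers $A^*(m)$, $m\in\mathbf Z$, such that for all real $\eta$,*

$$|A(m+\eta)|+\varrho(m)|A'(m+\eta)|\le C(1+|\eta|)^{s+3}A^*(m),\qquad \sum_mW(m)A^*(m)^2\le C\int W|A|^2.$$

*Here $C$ depends only on $s$.*

*Proof of Lemma 3.7* Put $T=T(m,y)=1+|y-m|/\varrho(m)$ and

$$A^*(m)^2=\frac1{\varrho(m)}\int|A(y)|^2T^{-2s-5}dy.$$

Fix a Schwartz function $\zeta$ with $\hat\zeta=1$ on $[-1,1]$. For $\varrho=\varrho(m)\le R$ we have $A=A*(\varrho^{-1}\zeta(\cdot/\varrho))$. Applying the Cauchy-Schwarz inequality to this identity and to its derivative proves the first bound.

Next, $|\varrho(y)-\varrho(m)|\le T-1$ and $\varrho\ge1$, so $T^{-1}\le\varrho(y)/\varrho(m)\le T$. It follows that $1+|y-m|/\varrho(y)\le T^2$. Also $W(m)\le T^{2s}W(y)$, because $W$ decreases in $|\xi|$ and $1+|y|\le T(1+|m|)$. Therefore

$$\frac{W(m)}{\varrho(m)}T^{-2s-5}\le\frac{W(y)}{\varrho(y)}\Big(1+\frac{|y-m|}{\varrho(y)}\Big)^{-2}.$$

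The sum of the right side over $m$ is at most $CW(y)$, which proves the second bound. ∎

The last lemma follows by Newman's blocking method [11]; compare [13]. We give the proof because our weights have both signs.

**Lemma 3.8** *Assume* (B4). *If $\|b_n\|_2=1$ and $\|b_n\|_\infty\to0$, then $\sum_lb_{nl}e_l$, divided by its standard deviation, is asymptotically standard normal.*

*Proof of Lemma 3.8* Write $S(b)=\sum b_le_l$ and $\gamma_j=\operatorname{Cov}(e_0,e_j)$. Since $\gamma_j\le0$ for $j\ne0$, we have $\sigma^2\|b\|_2^2\le\operatorname{Var}S(b)\le2\gamma_0\|b\|_2^2$. By truncation we may assume that each $b_n$ has finite support.

First take nonnegative $b=b_n$ with $\|b\|_2$ bounded and $\|b\|_\infty\to0$. Cut $\mathbf Z$ into blocks $B$ of fixed length $m$. Averaging over the $m$ possible offsets, we find one for which the absolute covariances between different block sums total at most $\|b\|_2^2\epsilon_m$, where $\epsilon_m=\sum_{j\ge1}|\gamma_j|\min(1,j/m)$. By Newman's inequality [11], this total also bounds $|\mathrm Ee^{\mathrm iS(b)}-\prod_B\mathrm Ee^{\mathrm iS(b\mathbf 1_B)}|$.

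The block sums satisfy Lindeberg's condition, by stationarity and the bound $|S(b\mathbf 1_B)|\le\|b\mathbf 1_B\|_2(\sum_{l\in B}e_l^2)^{1/2}$. Since $\epsilon_m\to0$, letting $n\to\infty$ and then $m\to\infty$ gives $\mathrm Ee^{\mathrm iS(b)}-e^{-\operatorname{Var}S(b)/2}\to0$.

In general, pass to a subsequence along which $(S(b_n^+),S(b_n^-))$ converges in law and its covariance matrix converges to some $\Sigma$. The limit has normal marginals, so its characteristic function is entire. On the positive quadrant this function agrees with that of $N(0,\Sigma)$, and hence it agrees everywhere. Taking the difference of the two coordinates proves the lemma. ∎

## 4 Proofs of the main results

*Proof of Theorem 2.1(1)* For large integers $M$, let $\mathcal G_M$ be the set of nonzero $a\in\ell_0^1$ such that $\Delta_n>M\sqrt{\psi(N)/N}$ for some $n\ge M$. For fixed $n$, the variable $U_n$ depends continuously on $a\ne0$ in $L^2$. As $\Phi$ is Lipschitz, $\Delta_n$ is continuous in $a$, and $\mathcal G_M$ is open. By Baire's theorem it suffices to approximate each finitely supported $a^0\in\ell_0^1$ by elements of $\mathcal G_M$.

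*Step 1: a long interval on which $\hat K$ is mostly not small.* Put

$$\mu(y)=\int_{\{|\hat K|<2y^{-\beta/8}\}}\frac{d\xi}{1+\xi^2}.$$

Lemma 3.1 and Fubini's theorem give $\int_1^\infty\mu(y)\,dy/y<\infty$. Let $X=X(y)=M'\psi(2y)$, where $M'\ge1$ will be chosen in terms of $M$ only. The integral $\int^\infty dy/(yX(y))$ diverges, and it still diverges over the set where $X(y)\le\log^2y$. So there are arbitrarily large $y$ with

$$X\le\log^2y,\qquad \mu(y)\le1/(20X).$$

Since $(n+1)h_{n+1}\le2nh_n$, we can choose $n$ with $y\le N\le2y$. Then $M'\psi(N)\le X\le\log^2N$.

Put $\eta=N^{-\beta/8}$. On $[-X,X]$ we have $|\hat K|\ge2\eta$ outside a set $B$ of measure at most $(1+X^2)\mu(y)\le X/10$. The Riemann sum $Q$ satisfies $|Q(\xi)-\hat K(\xi)|\le C(1+|\xi|)N^{-\beta}$. Hence, for large $y$, $|Q|\ge\eta$ on $[-X,X]\setminus B$.

*Step 2: a small filter that deconvolves the kernel.* Define a real filter $a^1$ by prescribing, for $|\xi|\le N/2$,

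$$A^1(\xi)=\min\{1,(2-|\xi|/X)_+\}\,\frac{\overline{Q(\xi)}}{|Q(\xi)|^2+\eta^2}.$$

Since $|Q'|\le C$, we have $|A^1|+|(A^1)'|\le C\eta^{-2}$. The Cauchy-Schwarz inequality with weights $1+k^2/N^2$ and Parseval's identity give

$$\|a^1\|_1\le C\Big(\int_{-N/2}^{N/2}\big(|A^1|^2+|(A^1)'|^2\big)\Big)^{1/2}\le C\sqrt X\,N^{\beta/4}.$$

Thus $a^1$ is summable. To make its sum vanish, we multiply $A^1$ by $\min(1,100|\xi|)$. This preserves the last bound, and we keep the names $A^1$ and $a^1$. Then $a=a^0+N^{-\beta/2}a^1$ lies in $\ell^1_0$ and tends to $a^0$ as $y\to\infty$.

*Step 3: the skewness.* The function $G=A^1Q$ on $[-N/2,N/2]$ is even and supported in $[-2X,2X]$, and $0\le G\le1$. Moreover $G\ge1/2$ on $[-X,X]$ outside a set of measure at most $X/10+1/50\le X/8$. Let $V(x)=\int_{-2X}^{2X} G(\xi)e^{2\pi\mathrm i\xi x}d\xi$. Then

$$\frac X4\le\int V^2\le4X,\qquad \|V\|_\infty\le4X,\qquad \int V^3=\iint G(\xi)G(\xi')G(\xi+\xi')\,d\xi\,d\xi'\ge\frac{X^2}{16},$$

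where $G$ is extended by zero. For the last bound, all three factors are at least $1/2$ on a subset of $[-X/2,X/2]^2$ of measure at least $5X^2/8$. Since $8X<N$, we also have $N^{-1}\sum_lV(x_l)^p=\int V^p$ for $p=2,3,4$.

By (3.3), the coefficients belonging to $a$ satisfy

$$N^{\beta/2}c_l=V(x_l)+N^{\beta/2}K_{a^0}(x_l).$$

Because $a^0$ has finite support and sum zero, the last term is $O(N^{-\beta/2})$ and is nonzero for only $O(N)$ indices. As $X\le\log^2N$, it changes the three normalized power sums by $o(1)$. So $b=c/\|c\|_2$ satisfies

$$\sum b_l^3\ge\kappa\sqrt{X/N},\qquad \sum b_l^4\le CX/N,$$

with absolute constants. For large $y$, Lemma 3.5(1) gives $\Delta_n\ge\kappa\sqrt{M'\psi(N)/N}$. Choosing $M'>(M/\kappa)^2$, we obtain $a\in\mathcal G_M$. ∎

*Proof of Theorem 2.1(2)* Replacing $\psi$ by $\min\{\psi,(1+\log x)^2\}$, we may assume $\psi(N)=O(\log^2N)$. Put $\psi_j=\psi(2^j)$, so that $\sum_{j\ge0}1/\psi_j<\infty$.

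*Step 1: the kernel.* Choose $j_1<j_2<\cdots$ with $\sum_j\min(\psi_j^{-1},\psi_{j_l}^{-1})\le2^{-l}$, and set $X_j^{-1}=\sum_l\min(\psi_j^{-1},\psi_{j_l}^{-1})$. Then $X_j\ge1$ is nondecreasing, $\sum1/X_j<\infty$ and $X_j=o(\psi_j)$. Choose positive integers $J_j\uparrow\infty$ so slowly that

$$\sum_jJ_j/X_j<\infty,\qquad J_j^2X_j=O(\psi_j).$$

Let $K_1$ be a $C^\infty$ density with compact support in $(-1,1)$. Following Ingham [26], let $\chi$ be the convolution of $K_1$ with $J_i$ uniform laws on $[-1/X_i,1/X_i]$ for each $i\ge i_0$. For large $i_0$, the function $\chi$ is a smooth density on $[-1,1]$ close to $K_1$. With $\Sigma_j=J_0+\dots+J_j$,

$$|\hat\chi(\xi)|\le C6^{-\Sigma_j}|\hat K_1(\xi)|\qquad(|\xi|\ge X_j).\tag{4.1}$$

List the numbers $2^j(1+i/J_j)$, where $j\ge0$ and $0\le i<J_j$, as $\lambda_1<\lambda_2<\cdots$. Put $\lambda_0=0$ and $\lambda_{-k}=-\lambda_k$. For small $\epsilon>0$ let $p_0=1$ and $p_k=\epsilon4^{-|k|}$ for $k\ne0$. Define

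$$K(x)=\chi(x)\sum_{k\in\mathbf Z}p_ke^{2\pi\mathrm i\lambda_kx}.$$

Since $\lambda_{k+1}/\lambda_k\to1$, we have $\log\lambda_k=o(k)$, and $K$ is a nonnegative $C^\infty$ function.

*Step 2: every filter passes one frequency.* Fix a nonzero $a\in\ell^1$; constants may now depend on $a$. There is a closed interval $I\subset(0,1/2)$ of positive length on which $|\hat a|\ge\kappa$. For large $n$, choose $m$ with $\lambda_m/N$ in the middle half of $I$. Let $2^j\le N<2^{j+1}$, $X=X_j$ and $J=J_j$. Since $m\le\Sigma_j$, we have $6^{-\Sigma_j}=o(p_m)$.

For $|\eta|\le1/20$, write

$$Q(\lambda_m+\eta)=\sum_kp_kQ_\chi(\lambda_m-\lambda_k+\eta).$$

Here $|Q_\chi|\le Q_\chi(0)\to1$ and $|Q_\chi(\eta)|\ge\cos(\pi/10)Q_\chi(0)$. So the term $k=m$ has modulus at least $0.9p_m$, and the terms with $|k|>m$ total at most $0.7p_m$.

For $-m\le k<m$, the number $\lambda_m-\lambda_k$ is at distance at least $\kappa N/J>X+1$ from $N\mathbf Z$. By (3.2) and (4.1), these terms total $o(p_m)$. Thus $|Q(\lambda_m+\eta)|\ge p_m/10$, and (3.3) gives

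$$\|K_a\|_{2,N}\ge\kappa p_m.\tag{4.2}$$

*Step 3: a fourth moment bound.* Define $\chi_0$ by $\hat\chi_0=\hat\chi\mathbf 1_{[-X,X]}$. Put $f=\chi_0\sum_{|k|\le m}p_ke^{2\pi\mathrm i\lambda_kx}$ and $V=f_a$. By (4.1), the Hausdorff-Young inequality and (3.4), we have $\|\chi-\chi_0\|_{p,N}\le C6^{-\Sigma_j}$ for $p=2,4$. Hence

$$\|K_a-V\|_{p,N}\le\|a\|_1\|K-f\|_{p,N}\le Cp_m\qquad(p=2,4).\tag{4.3}$$

The spectrum of $V$ lies in $S=\bigcup_{|k|\le m}[\lambda_k-X,\lambda_k+X]\subset(-N/2,N/2)$. In particular, $\|V\|_{2,N}=\|V\|_2$ and $\|V'\|_2\le\pi N\|V\|_2$.

Sort the centres $\pm2^l(1+i/J_l)$ of modulus at least $8X$ by sign, by $i$, and by $l$ modulo 3. This gives at most $6J$ classes, and successive moduli in a class have ratio at least 4. Within a class, different unordered pairs therefore have sums at least $16X$ apart. So the union $S'$ of the intervals of one class satisfies $|S'\cap(\xi-S')|\le18X$ for every $\xi$. The same bound holds for $S'=[-9X,9X]$, which covers the remaining intervals.

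If $F$ has spectrum in such a set $S'$, the Cauchy-Schwarz inequality gives

$$\|F\|_4^4=\|\hat F*\hat F\|_2^2\le18X\|F\|_2^4.$$

Split each of $V$ and $V'$ into at most $6J+1$ orthogonal pieces of this kind. Then (3.4) yields $\|V\|_{4,N}\le CJ^{1/2}X^{1/4}\|V\|_{2,N}$. By (4.2) and (4.3), the same inequality holds for $K_a$. Since $\|c\|_3^3\le\|c\|_2\|c\|_4^2$,

$$\mathcal L_n\le CJ\sqrt{X/N}\le C\sqrt{\psi(N)/N}.$$

Now apply (3.5). ∎

*Proof of Theorem 2.2(1)* Let $\chi$ be a $C^\infty$ density supported in $[-1,1]$. Choose a positive integer $L$ such that

$$\sum_{\nu\in\mathbf Z:\ |y-L\nu|\ge L/3}|\hat\chi(y-L\nu)|\le10^{-3}\quad\text{for all real }y.\tag{4.4}$$

The sum over all $\nu$ is then at most 2. With $u_m$ from Lemma 3.6, put

$$p_{\pm(7m+d)}=u_mm^{-s}\qquad(m\ge1,\ d\in\{0,1,3\}),$$

and put $p_\nu=0$ for all other $\nu$. For small $\epsilon>0$, define the nonnegative $C^{s-2}$ function

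$$K(x)=\chi(x)\Big(1+\epsilon\sum_\nu p_\nu e^{2\pi\mathrm iL\nu x}\Big).$$

The residues $0,1,3$ serve to prevent cancellation in (3.2).

The claim is trivial for $q>N$, so let $R=N/q\ge1$. With $W$ as in Lemma 3.7, put $\mathcal I=\int_{\mathbf R}W|A|^2$. We shall prove, with constants independent of $a$, $q$ and large $n$, that

$$\|K_a\|_{2,N}^2\ge\kappa\mathcal I,\qquad \|K_a\|_{3,N}^2\le C(1+N^{1/3}/R)\,\mathcal I.\tag{4.5}$$

These bounds give $\mathcal L_n\le C(N^{-1/2}+R^{-3/2})$, and the claim follows from (3.5).

*Step 1: $Q$ is large on a relatively dense set.* Let $\nu^*$ be an integer nearest to $N/L$. Each residue modulo 7 equals $d+d'$ for at most two ordered pairs in $\{0,1,3\}^2$. So we can fix $d\in\{0,1,3\}$ with $d+d'\not\equiv\nu^*\pmod 7$ for all $d'\in\{0,1,3\}$.

Let $\xi=L(7m+d)+\eta\le N/2$, where $|\eta|\le1/20$ and $m$ exceeds a large constant $m_0$. Formula (3.2) involves

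$$\hat K(y)=\hat\chi(y)+\epsilon\sum_\nu p_\nu\hat\chi(y-L\nu)$$

at the points $y=\xi+kN$, all of which satisfy $|y|\ge\xi$. The term $\hat\chi(y)$ and the terms with $|y-L\nu|>|y|^{1/2}$ total $O(|y|^{-s-1})$. Summed over $k$, they give $O(m^{-s-1})$. In every other term, $|p_\nu|\le16m^{-s}(\xi/|y|)^s$. In units of $\epsilon m^{-s}$, those terms are bounded as follows.

- The term $k=0$, $\nu=7m+d$ has modulus at least $|\hat\chi(\eta)|\ge0.95$. By (4.4), the other terms with $k=0$ total at most $0.016$.
- For $k=-1$, the choice of $d$ gives $|y-L\nu|\ge L/2-1/20\ge L/3$ whenever $p_\nu\ne0$. These terms total at most $0.016$.
- For $k=i$ and $k=-i-1$ with $i\ge1$, we have $|y|\ge(2i+1)\xi$. These terms total at most $64\sum_{i\ge1}(2i+1)^{-6}<0.1$.

Hence $|Q(\pm\xi)|\ge\kappa(1+\xi)^{-s}$ if $m_0$ is large enough. Let $E_0$ be the set of all these points $\pm\xi$, and let $E=E_0+N\mathbf Z$. For large $n$, the set $E$ meets every interval of a certain fixed length in measure at least $1/10$.

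*Step 2: the first bound in* (4.5). Let $H$ be the convolution of $(1+|\xi|)^{-s}$ with a nonzero, nonnegative Schwartz function whose spectrum lies in $[-1,1]$. Then $H(\xi)\asymp(1+|\xi|)^{-s}$, and $AH$ has spectrum in $[-2,2]$. The function $A$ has period $N$, and

$$\sum_kW(\xi+kN)\le C(1+|\xi|)^{-2s}\qquad(|\xi|\le N/2).$$

Using this estimate twice, together with Lemma 3.4, Step 1 and (3.3), we get

$$\mathcal I\le C\int_{\mathbf R}|AH|^2\le C\int_E|AH|^2\le C\int_{E_0}\frac{|A(\xi)|^2}{(1+|\xi|)^{2s}}\,d\xi\le C\|K_a\|_{2,N}^2.$$

*Step 3: the second bound in* (4.5). Write $K=\chi+2\epsilon\operatorname{Re}F$, where

$$F(x)=\chi_1(x)\sum_{m\ge1}u_mm^{-s}e^{2\pi\mathrm i7Lmx},\qquad \chi_1(x)=\chi(x)\sum_{d'\in\{0,1,3\}}e^{2\pi\mathrm iLd'x}.$$

Both $\chi_a$ and $F_a$ vanish outside $[-1,2]$. Fourier inversion and the Cauchy-Schwarz inequality give $\|\chi_a\|_\infty+\|\chi_a'\|_\infty\le C\sqrt{\mathcal I}$. For the derivatives of order $l=0,1$,

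$$N^{-l}F_a^{(l)}(x)=\int\hat\chi_1(\eta)e^{2\pi\mathrm i\eta x}\sum_{m\ge1}u_mz_m(\eta)e^{2\pi\mathrm i7Lmx}\,d\eta,$$

where $z_m(\eta)=m^{-s}A(7Lm+\eta)\{2\pi\mathrm i(7Lm+\eta)/N\}^l$. By the first bound of Lemma 3.7,

$$|z_m|+\min(R,m^{1/3})|z_{m+1}-z_m|\le C(1+|\eta|)^{s+4}m^{-s}(1+m/N)A^*(7Lm).$$

Also $1+m^{1/3}/R\le(1+N^{1/3}/R)(1+m/N)$. So Lemma 3.6 bounds the squared $L^3(-1,2)$ norm of the inner sum by

$$C(1+|\eta|)^{2s+8}(1+N^{1/3}/R)\sum_mW(7Lm)A^*(7Lm)^2.$$

By Lemma 3.7, the last sum is at most $C\mathcal I$. Since $\hat\chi_1$ decreases rapidly, Minkowski's inequality and (3.4) complete the proof of (4.5). ∎

*Proof of Theorem 2.2(2)* Let the weights $w$ be supported on $N'\le3N$ consecutive integers. Put $c_l=\sum_ka_kw_{l+k}$ and $b=c/\|c\|_2$. We use the innovations of Lemma 3.5(2) with $x\ge1$ and $\lambda=10^{-3}x^{-3}$. Since $\mathrm E|\Pi-\Pi'|^3\le\lambda+3\lambda^2$, Minkowski's inequality gives $\mathrm E|e_0|^3\le3$.

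First take the identity filter and $x=\sqrt{2N'}$. The entries with $|b_l|\ge1/x$ carry at least half of $\sum b_l^2$. Hence $\Delta_n\ge\kappa\lambda x^2\ge\kappa N^{-1/2}$.

For the other term we use the standard dimension count for Euclidean subspaces of $\ell^p$; compare [27]. The map $a\mapsto c$ embeds $\mathbf R^{q+1}$ in $\mathbf R^{N'+q}$. The orthogonal projection onto its image has trace $q+1$, so some diagonal entry, say the $l$th, is at least $q/(4N)$. Choose $a$ so that $c$ is the projection of the $l$th basis vector. Then $b_l^2\ge q/(4N)$. Taking $x=1/|b_l|$ gives $\Delta_n\ge\kappa|b_l|^3\ge\kappa(q/N)^{3/2}$. The larger of the two bounds proves the claim. ∎

*Proof of Theorem 2.3* (1) By Lemma 3.8 it suffices to show that $\|c\|_\infty=o(\|c\|_2)$. By (3.3) and Step 1 in the proof of Theorem 2.2(1),

$$\|c\|_2^2\ge\kappa N^{2-2s}\int_{E_0/N}|\hat a|^2.$$

The set $E/N$ occupies a fixed proportion of every interval of length $C/N$. Approximating $|\hat a|^2$ in $L^1$ by continuous functions, we see that the last integral stays bounded away from zero. Thus $\|c\|_2\ge\kappa N^{1-s}$ for large $n$.

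In the other direction, $|Q(\xi)|\le C(1+|\xi|)^{-s}$ for $|\xi|\le N/2$. So the coefficients of any filter $a'$ have $\ell^2$ norm at most $CN^{1-s}\|a'\|_*$, where

$$\|a'\|_*^2=\int_{-1/2}^{1/2}|\widehat{a'}(\omega)|^2|\omega|^{-2s}d\omega.$$

Given a small $\delta>0$, write $a=a^1+a^2+a^3$. Here $\hat a^1=\hat a\mathbf 1_{[-\delta,\delta]}$, the filter $a^2$ has finite support and $\|a^2\|_*<\infty$, and $\|a^3\|_*\le\delta$. Such a splitting is obtained by approximating $(\hat a-\hat a^1)/(1-e^{2\pi\mathrm i\omega})^s$ in $L^2$ by a trigonometric polynomial with real coefficients.

Let $c^1,c^2,c^3$ be the corresponding coefficients. By (3.3) and the Cauchy-Schwarz inequality, $\|c^1\|_\infty\le\sqrt{2\delta}\,\|c\|_2$. The bound on $\mathcal L_n$ from (4.5), applied to a shift of $a^2$, gives $\|c^2\|_\infty=o(\|c^2\|_2)=o(N^{1-s})$. Finally $\|c^3\|_\infty\le C\delta N^{1-s}$. Let $n\to\infty$ and then $\delta\to0$.

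(2) Use the innovations of Lemma 3.5(2) with $\lambda=x=1$. For each $M$, the nonzero $a\in\ell^2$ with $\Delta_n>M\delta_n$ for some $n\ge M$ form an open set. By Baire's theorem it suffices to show that this set is dense.

Fix a finitely supported $a^0$ and $\gamma\in(0,1)$. For any $n$, put $w(\omega)=\sum_jw_{nj}e^{2\pi\mathrm ij\omega}$. Choose $\mu>0$ and a symmetric set $S\subset[-1/2,1/2]$ of measure $\gamma$ such that $|w|\ge\mu$ on $S$ and $|w|\le\mu$ off $S$. Define a real filter by $\hat a=\hat a^0$ off $S$ and $\hat a=\pm\mu/w$ on $S$. Then

$$\|a-a^0\|_2\le\sqrt\gamma\,(1+\|a^0\|_1),\qquad \|c\|_2=\|\hat aw\|_2\le\mu(1+\|a^0\|_1).$$

For one of the two signs, $|c_0|=|\int\hat aw|\ge\gamma\mu$. Lemma 3.5(2) then gives $\Delta_n\ge\kappa\gamma^4(1+\|a^0\|_1)^{-4}$, which exceeds $M\delta_n$ for large $n$. Since $\gamma$ is arbitrary, density follows. ∎

*Proof of Corollaries 2.1 and 2.2* For Corollary 2.1, apply Theorem 2.1 with $\psi(x)$ equal, for large $x$, to $\log x\log\log x$ and to $\log x\,(\log\log x)^2$. Corollary 2.2 follows from Theorem 2.2(1) and from Theorem 2.2(2) with $q=\min(q_n,\lfloor N\rfloor)$. ∎
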